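# Flat Subspaces Are the Only Obstruction to Identifying Generative Latent Structure Regression under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative latent structure models write predictors and responses as a shared signal plus two independent error vectors. We ask when the signal can be recovered if both error laws are unknown and the coordinates within each error vector are arbitrarily dependent. We suppose that each block of the signal is a $C^1$ immersion of a latent variable, that no discrete noise is hidden in the signal, and that the error characteristic functions are nonzero on dense sets. The signal law is then identified up to translation unless all its tangent spaces carry one fixed nonzero predictor subspace onto one fixed response subspace. This criterion is exact among conditions on the tangent spaces. No tail, moment, analyticity or non-Gaussianity assumption is needed, and the latent dimension is identified even when the criterion fails.

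In particular, the Generative PLS model with at least two components is identified, and so is almost every nonlinear polynomial model with more responses than latent variables. An infinitesimal version of the theorem gives $\sqrt n$-normal estimators and a valid bootstrap without estimating the noise.

## 1 Introduction

Let $(X,Y)\in\mathbb R^p\times\mathbb R^q$ consist of $p$ predictors and $q$ responses. Once its recursions are summed, the Generative Flexible Latent Structure Regression (GFLSR) model of Grazian, Jin and Lafaye de Micheaux [1] reads

$$X=W\xi+E,\qquad Y=f(\xi)+F. \tag{1}$$

Here $\xi\in\mathbb R^H$ contains the latent scores, $W$ has full column rank, and $\xi,E,F$ are independent. The link $f$ may be nonlinear, and the error laws are unspecified. The purpose of the model is to replace algorithms such as Partial Least Squares (PLS) by a structure on which inference is possible. This requires that the law of $(X,Y)$ separate the signal $(W\xi,f(\xi))$ from the errors.

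Identifiability results for probabilistic PLS rely on isotropic Gaussian errors [2, 3], a restriction whose drawbacks are described in [4]. Theorem 6 of [1] asserts that the covariance matrix identifies the linear model with unrestricted error covariances. That assertion is false (Remark 2), so an argument using the whole distribution is needed.

Equation (1) is also an errors-in-variables model without side information. Reiersøl [5] settled the scalar linear case. Bekker [6] and Ben-Moshe [7] treated several regressors, with a linear link and with errors that are Gaussian or have independent coordinates. Schennach and Hu [8] studied a nonlinear link with one regressor, and [7] names nonlinear links of several mismeasured regressors as an open direction. The recent multivariate results of Hu [9] use Kruskal-type rank conditions across several measurements.

The closest work is that of Gassiat, Le Corff and Lehéricy [10], which extends [11] and is continued in [12]. They allow two arbitrary independent error blocks and include multivariate errors-in-variables regression. Their proof uses Hadamard factorization. It requires both the true and the competing signal to satisfy $\mathbb E e^{\lambda^\top Z}\le A\exp(B\|\lambda\|^\rho)$ for some $\rho<2$, that is, to have tails lighter than Gaussian. This excludes the Gaussian, exponential and Hermite scores used in [1].

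In this paper we replace the tail condition by a condition of linear algebra. When $\xi$ has a density, it says that the Jacobians of $f$ together enlarge every subspace:

$$\dim\operatorname{span}\{Df(x)v:\ x\in\Omega,\ v\in K\}>\dim K\quad\text{for every subspace }\{0\}\ne K\subset\mathbb R^H, \tag{2}$$

where $\Omega$ is the domain of $\xi$. This is a strict form of the Hall-type condition in operator scaling [13].

Our main theorem allows both blocks to be nonlinear, and allows continuous, discrete or mixed latent laws. When the condition fails, the theorem locates the directions in which ambiguity can remain. We also prove that the condition is sharp and that it supports regular parametric inference. Unlike [10], we need a rank assumption on the signal and a mild assumption on the zeros of the error characteristic functions.

The proof arranges independent copies of two competing signals in an infinite alternating chain, in which the errors cancel. The difference between the two signals is then determined both by the past of the chain and by its future, which forces it to be constant. The last step is in the spirit of the invariance principle for random products [14, 15]. To our knowledge, the chain construction is new in deconvolution.

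Section 2 defines the model. Section 3 proves identifiability and sharpness. Section 4 treats GFLSR and Generative PLS, Section 5 develops inference, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2 The Two-Block Latent Structure Model

### 2.1 Model Definition

Write $\pi_X,\pi_Y$ for the two projections of $\mathbb R^p\times\mathbb R^q$.

**Definition 1 (Signal).** Let $\Omega$ be a countable disjoint union of nonempty open subsets of Euclidean spaces. Their dimensions may differ, and a piece of dimension zero is a point. Let $U$ have a law equivalent to Lebesgue measure on each piece, with positive mass at each isolated point. Let $\gamma:\Omega\to\mathbb R^p\times\mathbb R^q$ be $C^1$, with $\pi_XD\gamma(u)$ and $\pi_YD\gamma(u)$ injective for every $u$.

We call $Z=(Z_X,Z_Y)=\gamma(U)$ a *signal*. Its *tangent spaces* are $T(u)=\operatorname{range}D\gamma(u)$, and its *latent dimension* is $\dim T(U)$.

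It suffices that the assumptions on $\gamma$ hold outside a closed null set, which can be deleted from $\Omega$. A *representation* of the observations is an identity in law

$$(X,Y)\overset d=Z+(E,F),$$

where $Z$ is a signal and $Z,E,F$ are independent. Our only assumption on the errors is the following.

**(N)** The characteristic functions of $E$ and of $F$ are nonzero on dense sets.

This holds for all infinitely divisible errors and for all errors with an exponential moment. Degenerate errors are allowed.

Moving a discrete summand from $E$ or $F$ into $Z$ produces another signal. The next definition removes this redundancy.

**Definition 2 (Reduced signal).** A signal is *reduced* if its law is singular with respect to its translates by $(v,0)$ and by $(0,w)$, for all $v\ne0$ and $w\ne0$.

For example, $Z$ is reduced whenever $Z_X$ and $Z_Y$ are almost surely functions of each other.

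Each $T(u)$ is the graph of a linear bijection $J(u):\pi_XT(u)\to\pi_YT(u)$.

**Definition 3 (Flat pair).** A pair of subspaces $L\subset\mathbb R^p$, $M\subset\mathbb R^q$ is *flat* if

$$L\subset\pi_XT(u)\quad\text{and}\quad J(u)L=M\qquad\text{for every }u.$$

A signal is *curved* if $(\{0\},\{0\})$ is its only flat pair.

The displayed condition is closed in $u$, so it suffices to check it almost everywhere. Sums of flat pairs are flat. Hence every signal has a largest flat pair, and any two signals have a largest common flat pair.

**Remark 1.** The pairs that are flat for a single tangent space form a compact set. Curvature is therefore always certified by finitely many tangent spaces. If one small open piece of the signal is curved, the whole signal is curved, whatever its tails.

### 2.2 Links to Other Models

Model (1) appears in [1] in two forms.

- When the scores have a joint density, we take $U=\xi$ and $\gamma(x)=(Wx,f(x))$. Definition 1 then asks that $Df$ have rank $H$, a condition also used in [1] to construct the response scores.
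- In the Generative PLS model, all scores are functions of one uniform variable, so the signal lies on a curve.

Definition 1 also covers nonlinear predictor components, piecewise affine maps and countable mixtures. A signal with a zero-dimensional piece is automatically curved.

## 3 Theoretical Results

**Theorem 1.** *Let $Z+(E,F)$ and $Z'+(E',F')$ be two representations of the same law. Suppose that at least one of them satisfies (N).*

1. *If $Z$ is curved and both signals are reduced, then $Z'\overset d=Z+c$ for a constant $c$. If, in addition, the characteristic functions of $X$ and $Y$ are nonzero on dense sets, then $(E',F')\overset d=(E,F)-c$.*
2. *In all cases, $Z$ and $Z'$ have the same largest flat pair $(L,M)$, and their latent dimensions have the same law.*
3. *If the images of $Z$ and $Z'$ in $\mathbb R^p/L\times\mathbb R^q/M$ are reduced, then these images have the same law up to translation.*

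*Proof.* We first eliminate the errors. We then show that the signals differ by a countably valued displacement, and next that this displacement is constant. The last step treats flat pairs. Lemmas 2–4 are stated after the proof.

**Step 1: a chain in which the errors cancel.** Let $(U_k,Z_k)_{k\in\mathbb Z}$ be independent, distributed as $(U,Z)$ for even $k$ and as $(U',Z')$ for odd $k$. Put $\pi_j=\pi_X$ for even $j$ and $\pi_j=\pi_Y$ for odd $j$. Define

$$S_j=\pi_j(Z_{j-1}+Z_j),\qquad j\in\mathbb Z.$$

Construct $(\tilde U_k,\tilde Z_k)$ and $\tilde S_j$ in the same way, with the two signals exchanged. We claim that

$$(S_j)_{j\in\mathbb Z}\overset d=(\tilde S_j)_{j\in\mathbb Z}. \tag{3}$$

By symmetry, assume that $(E,F)$ satisfies (N). Let $\varphi,\varphi'$ be the characteristic functions of $Z,Z'$. For $s$ and $t$ in dense sets containing zero,

$$\varphi(s,t)=a(s)b(t)\varphi'(s,t),\qquad a=\varphi_{E'}/\varphi_E,\quad b=\varphi_{F'}/\varphi_F.$$

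Choose frequencies $t_j$ in these sets, all but finitely many equal to zero. Let $r_k\in\mathbb R^p\times\mathbb R^q$ have blocks $t_k$ and $t_{k+1}$. Then $\sum_jt_j^\top S_j=\sum_kr_k^\top Z_k$.

Each $t_j$ occurs in exactly one $r_k$ with $k$ even and exactly one with $k$ odd. The characteristic functions of both sides of (3) therefore equal

$$\prod_{j\text{ even}}a(t_j)\prod_{j\text{ odd}}b(t_j)\prod_k\varphi'(r_k).$$

Continuity extends the equality to all frequencies and proves (3).

Couple the two chains so that $S=\tilde S$ and they are conditionally independent given $S$. This coupling is invariant under shifts by two. Put $\Delta_k=(-1)^k(\tilde Z_k-Z_k)$. Equality of the sums gives

$$\alpha_j:=\pi_j\Delta_j=\pi_j\Delta_{j-1}. \tag{4}$$

Thus the two blocks of $\Delta_k$ are $\alpha_k$ and $\alpha_{k+1}$.

Steps 2 and 3 make no further use of the errors. In both steps we assume that *the signals have no nonzero common flat pair*.

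**Step 2: the displacement is countably valued.** For a finite interval $I$ of integers, write

$$S_I=(S_j:\ j-1,j\in I)=G_I(U_I),\qquad U_I=(U_k)_{k\in I}.$$

The map $G_I$ is $C^1$. Call $I$ *regular* if $DG_I(U_I)$ is injective.

The set where $DG_I$ is injective is covered by countably many compact sets on which $G_I$ is one-to-one. So, on the event that $I$ is regular, each $Z_k$ with $k\in I$ belongs to a fixed countable list of Borel functions of $S_I$.

By Lemma 2, in both chains the intervals $[-n,-1]$ and $[0,n]$ are almost surely regular for large $n$. By (4),

$$\alpha_0=\pi_X(Z_{-1}-\tilde Z_{-1})=\pi_X(\tilde Z_0-Z_0).$$

Consequently there are random variables $A_1,A_2,\ldots$ that are functions of $(S_j)_{j\le-1}$, and $B_1,B_2,\ldots$ that are functions of $(S_j)_{j\ge1}$, such that almost surely

$$\alpha_0\in\{A_i\}_i\cap\{B_l\}_l.$$

The first list depends only on $(Z_k)_{k\le-1}$ and the second only on $(Z_k)_{k\ge0}$. The lists are therefore independent. By Fubini's theorem, on the event $A_i=B_l$ the common value is almost surely an atom of the law of $B_l$.

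Hence $\alpha_0$ lies almost surely in a deterministic countable set $\Gamma_0$. Likewise $\alpha_1$ lies in a countable set $\Gamma_1$. By stationarity, $\alpha_j\in\Gamma_j:=\Gamma_{j\bmod2}$ for all $j$.

**Step 3: for reduced signals the displacement is constant.** If a law $\mu$ is singular to its translate by $\tau$, there is a Borel set $C$ with $\mu(C)=1$ and $\mu(C+\tau)=0$. The set $C\setminus(C+\tau)$ has full measure, and no two of its points differ by $\tau$.

Taking countable intersections, we find full-measure sets $\mathcal A$ for $Z$ and $\mathcal A'$ for $Z'$ with the following property. Neither contains two distinct points whose difference is $(v,0)$ with $v\in\Gamma_0-\Gamma_0$, or $(0,w)$ with $w\in\Gamma_1-\Gamma_1$. For every $z$, each of the sets

$$\{\delta\in\Gamma_0\times\Gamma_1:z+\delta\in\mathcal A'\},\qquad\{\delta\in\Gamma_0\times\Gamma_1:z-\delta\in\mathcal A\}$$

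is then the graph of a partial bijection. With $z=Z_k$, the first contains $\Delta_k$ when $k$ is even, and the second contains it when $k$ is odd. Thus

$$\alpha_{k+1}=\sigma_k(\alpha_k),$$

where $\sigma_k$ is a partial bijection that depends measurably on $Z_k$ alone. Let $P_k:\ell^2(\Gamma_k)\to\ell^2(\Gamma_{k+1})$ be the partial isometry it induces.

Let $\rho_j\in\ell^2(\Gamma_j)$ be the conditional probability mass function of $\alpha_j$ given $(Z_k)_{k\in\mathbb Z}$. Then

$$\rho_{k+1}=P_k\rho_k,\qquad\rho_k=P_k^*\rho_{k+1}. \tag{5}$$

Set

$$e(j,n)=\mathbb E\big\|\mathbb E[\rho_j\mid Z_k,\ k\le n]\big\|^2.$$

If $j\le n$, the contractions $P_j$ and $P_j^*$ can be taken outside this conditional expectation, so (5) gives $e(j,n)=e(j+1,n)$. Combining this with stationarity,

$$e(0,2m-1)=e(2m,2m-1)=e(0,-1).$$

By martingale convergence, the left side tends to $\mathbb E\|\rho_0\|^2$. Hence $\rho_0$ is a function of $(Z_k)_{k\le-1}$.

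Now define $e'(j,n)$ by conditioning on $(Z_k)_{k\ge n}$ instead. The same reasoning gives

$$e'(0,-2m)=e'(-2m,-2m)=e'(0,0),$$

so $\rho_0$ is also a function of $(Z_k)_{k\ge0}$. By independence, $\rho_0$ is deterministic. In other words, $\alpha_0$ is independent of $(Z_k)_k$.

Let $\chi$ be the characteristic function of $\alpha_0$. The identities $\pi_X\tilde Z_0=\pi_XZ_0+\alpha_0$ and $\pi_X\tilde Z_{-1}=\pi_XZ_{-1}-\alpha_0$ give

$$\varphi'(s,0)=\varphi(s,0)\chi(s),\qquad\varphi(s,0)=\varphi'(s,0)\overline{\chi(s)}.$$

So $|\chi|=1$ near zero, and $\alpha_0$ is constant. The same argument applies to $\alpha_1$. Therefore

$$\Delta_k=c\quad\text{for all }k,\text{ almost surely}. \tag{6}$$

In particular, $Z'\overset d=Z+c$. Under the additional assumption in part 1, $\varphi(s,0)$ and $\varphi(0,t)$ are nonzero on dense sets. Dividing by them identifies the error laws. This proves part 1.

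**Step 4: flat pairs.** Let $(L,M)$ be the largest common flat pair. By Lemma 3, the images of $Z$ and $Z'$ modulo $L\times M$ are signals with no nonzero common flat pair. They inherit (3) by projection.

Step 2 couples these images so that their difference is countably valued. By Lemma 4, their tangent spaces have the same law. They consequently have the same flat pairs, so both are curved.

Lemma 3 now shows that $(L,M)$ is the largest flat pair of each original signal, and that the two latent dimensions have the same law. This is part 2. Step 3, applied to the images, gives part 3. ∎

The following lemmas were used above. Curvature enters the proof through the first.

**Lemma 2.** *Suppose that $Z$ and $Z'$ have no nonzero common flat pair. For every $j$, almost surely the intervals $[j-n,j]$ and $[j,j+n]$ are regular for all large $n$.*

**Lemma 3.** *Let $(L,M)$ be flat for $Z$, and let $\Pi$ be the quotient map modulo $L\times M$. Then $\Pi Z$ is a signal with tangent space $\Pi T(U)$, of dimension $\dim T(U)-\dim L$. Its flat pairs are the images of the flat pairs of $Z$ that contain $(L,M)$.*

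**Lemma 4.** *If $(U,Z)$ and $(U',Z')$ are coupled so that $Z'-Z$ is countably valued, then $T(U)=T'(U')$ almost surely.*

We next show that the criterion cannot be improved using the tangent spaces alone.

**Theorem 5.** *Let $\mathcal T$ be a finite nonempty family of subspaces of $\mathbb R^p\times\mathbb R^q$, on each of which $\pi_X$ and $\pi_Y$ are injective. The following are equivalent.*

1. *The family $\mathcal T$ has no nonzero flat pair.*
2. *Every reduced signal whose set of tangent spaces is $\mathcal T$ is identified up to translation, among reduced signals, for all errors satisfying (N).*

*Proof.* Theorem 1 gives $1\Rightarrow2$. Conversely, let $(L,M)$ be a nonzero flat pair. Write each $T\in\mathcal T$ as $\operatorname{graph}(J_T)\oplus C_T$, where $J_T:L\to M$ is invertible. Choose $\kappa>\max_T\|J_T\|^2$ and put

$$\Sigma_T=(I-\kappa^{-1}J_T^\top J_T)^{-1},\qquad J'_T=\kappa(J_T^\top)^{-1}.$$

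The operator $\Sigma_T-I=\kappa^{-1}J_T^\top J_T\Sigma_T$ is positive definite, and

$$J'_T(\Sigma_T-I)=J_T\Sigma_T,\qquad J'_T(\Sigma_T-I)J_T'^\top=J_T\Sigma_TJ_T^\top+\kappa I.$$

Take $\zeta\sim N(0,\Sigma_T)$, $\zeta'\sim N(0,\Sigma_T-I)$, and standard Gaussian vectors $\eta_T,N_L,N_M$ on $C_T,L,M$, all independent. Comparing covariances gives

$$\big[(\zeta,J_T\zeta)+\eta_T\big]+(0,\sqrt\kappa N_M)\overset d=\big[(\zeta',J'_T\zeta')+\eta_T\big]+(N_L,0).$$

The errors do not depend on $T$ and satisfy (N). Mixing uniformly over $T$ therefore gives two representations of one law. The first signal has tangent family $\mathcal T$.

Each signal is a mixture of nondegenerate Gaussian laws on subspaces that contain no nonzero vector $(v,0)$ or $(0,w)$. Nondegenerate Gaussian laws on distinct affine subspaces are mutually singular, so both signals are reduced. Their predictor covariances differ, so they are not translates. ∎

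## 4 GFLSR and Partial Least Squares

### 4.1 Scores with a Joint Density

Call model (1) *admissible* if the following conditions hold.

- The law of $\xi$ is equivalent to Lebesgue measure on an open set $\Omega\subset\mathbb R^H$.
- The link $f$ is $C^1$, and $Df$ has rank $H$ almost everywhere.
- For each $v\ne0$, the equation $f(x+v)=f(x)$ holds only on a null set.

The last condition makes the signal reduced. It holds for injective links. It also holds for polynomial links of rank $H$, since a polynomial with period $v$ is constant along $v$.

**Corollary 6.** *Suppose that two admissible models give the same law of $(X,Y)$, and that one satisfies (N). Then $H'=H$. If $f$ also satisfies (2), there are an invertible matrix $A$ and constants $b,c$ such that*

$$W'=WA^{-1},\qquad(\xi',f'(\xi'))\overset d=(A\xi+b,\ f(\xi)+c).$$

*If, moreover, both score vectors have independent coordinates and no $\xi_h$ is Gaussian, then $A$ is a scaled permutation.*

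*For $q\ge H+1$ and $m\ge2$, Lebesgue-almost every polynomial link of degree at most $m$ is admissible and satisfies (2).*

*Proof.* The flat pairs are the pairs $(WK,M)$ for which $Df(x)K=M$ almost everywhere. Thus (2) says exactly that the signal is curved. Theorem 1 gives $H'=H$ and, under (2), equality of the signal laws up to translation. Comparing the affine hulls of the predictor signals shows that $W$ and $W'$ have the same range. Take $A=(W')^+W$, where $+$ denotes the Moore–Penrose inverse.

The Darmois–Skitovich theorem [16] states that if two linear forms in independent variables are independent, then every variable occurring in both is Gaussian. So each column of $A$ has only one nonzero entry.

For the last statement, write $Df(x)=\sum_\beta x^\beta A_\beta$. Over $\mathbb C$, the condition $\dim\sum_\beta A_\beta K\le\dim K$ is algebraic in the coefficients of $f$ and in $K$. Grassmannians are projective, so the coefficients for which some nonzero $K$ satisfies it form an algebraic set.

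This set is proper. Indeed, for $f(x)=(x,x^\top x,0,\ldots,0)$, the span has dimension $\dim K+1$ for every nonzero complex $K$. The same example shows that the links of rank below $H$ form a proper algebraic set. The real points of both sets are null. ∎

There is a simple sufficient condition for an additive link $f(x)=\sum_hf_h(x_h)$ on a product of intervals. Let $N_h$ be the span of the vectors $f_h'(x)-f_h'(y)$. Then (2) holds if

$$\dim\sum_{h\in\mathcal H}N_h>|\mathcal H|\qquad\text{for every nonempty }\mathcal H\subset\{1,\ldots,H\}.$$

To see this, let $\mathcal H$ be the set of coordinates that do not vanish on $K$. Then $\dim K\le|\mathcal H|$. Varying $x_h$ alone shows that the span in (2) contains $N_h$ for each $h\in\mathcal H$.

### 4.2 The Generative PLS Model

In Definition 1 of [1], the scores and the link are

$$\xi_h=s_h\Psi_h(U),\qquad f(\xi)=V\operatorname{diag}(b_1,\ldots,b_H)\,\xi,\qquad U\sim\mathrm{Unif}(0,1).$$

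The matrices $W,V$ have orthonormal columns $w_h,v_h$, and the $\Psi_h$ are centred and orthonormal. The numbers $s_h,b_h$ are positive, with $b_hs_h^2$ strictly decreasing. We take the $\Psi_h$ to be $C^1$ with $\Psi_1'>0$, and otherwise unknown. This includes the Hermite polynomials of a Gaussian variable.

**Corollary 7.** *Suppose that $H\ge2$ and (N) holds. Within the Generative PLS class, the law of $(X,Y)$ determines the signal law, $H$, each $s_h$ and $b_h$, and each pair $(w_h,v_h)$ up to sign. It also determines the covariances of $E$ and $F$ when these exist.*

*Proof.* Both blocks are injective immersions of $U$, so every signal in the class is reduced. A nonzero flat pair would make the direction of $\pi_X\gamma'(u)$ constant, placing $Z_X$ on a line. But $\operatorname{Var}(Z_X)$ has rank $H\ge2$. Theorem 1 therefore applies, and centring gives $c=0$.

The singular value decomposition of $\operatorname{Cov}(Z_X,Z_Y)$ gives $H$, $w_h$, $v_h$ and $b_hs_h^2$. Then $s_h^2=w_h^\top\operatorname{Var}(Z_X)w_h$. The error covariances follow by subtraction. ∎

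Bekker [6] observed the identifying effect of a Gaussian regressor together with its square in a linear model with Gaussian errors. Here the errors, the score functions and the number of components are all unknown.

**Remark 2.** The covariance of $(X,Y)$ does not suffice. Start from $(s_1^2,b_1)=(2,1)$ and $\operatorname{Var}(F)=3I$. Replace $(s_1^2,b_1)$ by $(1,2)$, add $w_1w_1^\top$ to $\operatorname{Var}(E)$, and subtract $2v_1v_1^\top$ from $\operatorname{Var}(F)$. The observed covariance is unchanged. This contradicts Theorem 6 of [1] under its noise assumption (c). Corollary 7 recovers the intended conclusion for these parameters from the full law.

## 5 Further Inference

Let $(\mu_\theta)_{\theta\in\Theta}$ be laws of reduced signals, with characteristic functions $\varphi_\theta$. We observe $n$ independent copies of $(X,Y)$, generated with a curved signal of law $\mu_{\theta_0}$. The errors remain nonparametric.

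Let $\Phi$ and $\Phi_n$ be the population and empirical characteristic functions of $(X,Y)$. We use the contrast of [10], now integrated over all frequencies:

$$R(\varphi,\Phi)(s,t)=\varphi(s,t)\Phi(s,0)\Phi(0,t)-\Phi(s,t)\varphi(s,0)\varphi(0,t).$$

Let $\hat\theta$ be a measurable minimizer of $\|R(\varphi_\theta,\Phi_n)\|$. The norm is that of complex-valued $L^2$ for the standard Gaussian measure on $\mathbb R^{p+q}$, viewed as a real Hilbert space. We use three assumptions.

**(A1)** The characteristic functions of $X$ and $Y$ are nonzero on dense sets.

**(A2)** The space $\Theta$ is compact and metric, and $\theta\mapsto\mu_\theta$ is weakly continuous. No $\mu_\theta$ with $\theta\ne\theta_0$ is a translate of $\mu_{\theta_0}$.

**(A3)** The point $\theta_0$ is interior to $\Theta\subset\mathbb R^d$. Near $\theta_0$, $\varphi_\theta(r)$ is $C^1$ in $\theta$, with gradient bounded by $C(1+|r|)$. Its derivative at $\theta_0$ in each nonzero direction can be written as

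$$\dot\varphi(r)=\mathbb E\big[\{\ell(Z)+ir^\top v(Z)\}e^{ir^\top Z}\big],\qquad\ell(Z)\in L^2,\quad v(Z)\in L^1, \tag{7}$$

where one of the following holds:

- there is no constant $c$ such that $v(Z)-c\in T(U)$ almost surely;
- $v$ is constant and $\ell(Z)$ is not almost surely zero.

Assumption (A3) concerns only the noise-free model. It says that every parameter direction either deforms the support or changes the density on it, by more than a translation.

**Theorem 8.** *Under (A1) and (A2), $\hat\theta\to\theta_0$ almost surely. If (A3) also holds, there is a bounded function $\psi$ with mean zero such that*

$$\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\psi(X_i,Y_i)+o_P(1).$$

*In particular, $\hat\theta$ is asymptotically normal. If $\hat\theta^*$ is computed by resampling the pairs $(X_i,Y_i)$, the conditional law of $\sqrt n(\hat\theta^*-\hat\theta)$ converges in probability to the same limit.*

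*Proof.* All characteristic functions are bounded by one. By the strong law and dominated convergence, the empirical criterion converges almost surely, uniformly in $\theta$, to the continuous function $\|R(\varphi_\theta,\Phi)\|$.

Write $\varphi=\varphi_{\theta_0}$. We have

$$R(\varphi_\theta,\Phi)=\varphi_E\varphi_F\,R(\varphi_\theta,\varphi). \tag{8}$$

If this vanishes, then (A1) and continuity give

$$\varphi_\theta(s,t)\varphi(s,0)\varphi(0,t)=\varphi(s,t)\varphi_\theta(s,0)\varphi_\theta(0,t).$$

These are two representations of one law, and the errors on the left satisfy (N). Theorem 1 and (A2) give $\theta=\theta_0$. Consistency follows by compactness.

Under (A3), dominated convergence shows that $\theta\mapsto R(\varphi_\theta,\Phi)$ has a derivative $\mathcal D$ at $\theta_0$. Suppose that $\mathcal D$ vanishes in some nonzero direction. By (8) and (A1), for $s,t$ in dense sets containing zero,

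$$\dot\varphi(s,t)=\left\{\frac{\dot\varphi(s,0)}{\varphi(s,0)}+\frac{\dot\varphi(0,t)}{\varphi(0,t)}\right\}\varphi(s,t).$$

By Lemma 9 below, this contradicts (A3). Hence $\mathcal D$ is injective.

The rest follows the minimum-distance argument of [17]. Put $\delta_n=\Phi_n-\Phi$, so that $\mathbb E|\delta_n(r)|^2\le1/n$. Expanding the contrast,

$$R(\varphi_\theta,\Phi_n)=R(\varphi_\theta,\Phi)+\mathcal L_\theta\delta_n+\varphi_\theta(s,t)\delta_n(s,0)\delta_n(0,t),$$

where $\mathcal L_\theta$ is linear. The last term has norm $O_P(1/n)$. The gradient bound gives $\|(\mathcal L_\theta-\mathcal L_{\theta_0})\delta_n\|\le|\theta-\theta_0|\,O_P(n^{-1/2})$. Thus, uniformly on shrinking neighbourhoods of $\theta_0$,

$$R(\varphi_\theta,\Phi_n)=\mathcal D(\theta-\theta_0)+\mathcal L_{\theta_0}\delta_n+o_P\big(|\theta-\theta_0|+n^{-1/2}\big).$$

Comparing the criterion at $\hat\theta$ and at $\theta_0$ gives $\hat\theta-\theta_0=O_P(n^{-1/2})$. The norm of the first two terms on the right is minimized at

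$$\bar\theta=\theta_0-(\mathcal D^*\mathcal D)^{-1}\mathcal D^*\mathcal L_{\theta_0}\delta_n.$$

Comparing the criterion at $\hat\theta$ and at $\bar\theta$, and using Pythagoras' theorem, gives $\|\mathcal D(\hat\theta-\bar\theta)\|^2=o_P(1/n)$. Since $\mathcal L_{\theta_0}\delta_n$ is an average of bounded centred terms, the stated expansion follows.

The bootstrap characteristic function satisfies $\mathbb E|\Phi_n^*(r)-\Phi(r)|^2\le2/n$. The same argument therefore gives the same expansion for $\hat\theta^*$, with the resampled observations. Subtract the two expansions and apply the bootstrap central limit theorem for bounded sample means. ∎

The main ingredient was the following infinitesimal form of Theorem 1.

**Lemma 9.** *Let $Z$ be curved and reduced, and let $\dot\varphi$ have the form (7). Suppose that*

$$\dot\varphi(s,t)=\{a(s)+b(t)\}\varphi(s,t)$$

*for $s,t$ in dense sets containing zero, with $a(0)=b(0)=0$. Then $v(Z)-c\in T(U)$ almost surely for some constant $c$. If $v$ is constant, then $\ell(Z)=0$ almost surely.*

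**Remark 3.** Suppose that $Z=\gamma_\theta(N)$, where $N$ is standard Gaussian and $\gamma_\theta$ is a polynomial of bounded degree with $C^1$ coefficients in $\theta$. Suppose also that $N$ is an affine function of $Z$. This covers Gaussian or Hermite scores with a polynomial link.

Then (7) holds with $\ell=0$ and $v=\dot\gamma(N)$. If $v=c+D\gamma(N)g(N)$, applying the linear map that recovers $N$ shows that $g$ is a polynomial. Gaussian integration by parts then rewrites (7) with $v=c$ and $\ell=N^\top g-\operatorname{div}g$.

So, at an interior point, (A3) can fail only if some direction acts to first order as a translation of the noise-free signal. The unknown errors create no additional singular parameter values.

## 6 Conclusion

Two blocks of variables suffice to separate a reduced signal from unknown errors that are dependent within blocks, unless the signal has a nonzero flat pair. The result needs no assumption on tails or moments, and it leads to regular inference without a model for the noise. It identifies the Generative PLS model with two or more components, as well as almost every nonlinear polynomial GFLSR model with $q>H$.

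Some cases remain open. Theorem 5 shows that flat pairs can cause non-identifiability, but does not say which latent laws do so. In particular, when $q=H$ and the scores have a joint density, our results identify $H$ and the range of $W$ but not the link. Links of rank below the latent dimension are outside Definition 1. We have also not studied nonparametric rates or the computation of $\hat\theta$.

## Appendix A: Proofs of the Lemmas

**Proof of Lemma 2.** Let $T_k$ be the tangent space at $U_k$. It is the graph of a bijection $J_k:\pi_kT_k\to\pi_{k+1}T_k$. The kernel of $DG_I$ corresponds to the families $(\tau_k)_{k\in I}$ satisfying

$$\tau_k\in T_k,\qquad\pi_j(\tau_{j-1}+\tau_j)=0\quad\text{whenever }j-1,j\in I. \tag{9}$$

Both projections are injective on $T_k$. So a solution that vanishes at one index vanishes at all indices. In particular, any interval containing a regular interval is regular.

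Let $K_j^{(n)}$ be the space of values of $\pi_j\tau_{j-1}$ over solutions of (9) on $[j-n,j-1]$. These spaces decrease with $n$ and are eventually equal to a space $K_j$, which is a function of $(U_k)_{k<j}$. By (9),

$$K_{j+1}=J_j(K_j\cap\pi_jT_j).$$

Hence $\dim K_{j+2}\le\dim K_{j+1}\le\dim K_j$. Since $K_{j+2}$ and $K_j$ have the same law, these dimensions agree almost surely. It follows that

$$K_j\subset\pi_jT_j,\qquad K_{j+1}=J_jK_j\quad\text{almost surely}. \tag{10}$$

Let $L$ be the smallest deterministic subspace that contains $K_0$ almost surely, and define $M$ likewise from $K_1$. The space $K_0$ is independent of $U_0$. By (10) and Fubini's theorem, for almost every $u$ the subspace

$$\{v\in\pi_XT(u):J(u)v\in M\}$$

contains $K_0$ almost surely. It therefore contains $L$.

Apply the same argument to $K_1$ and $U_1$, using $K_2\overset d=K_0$. For almost every $u'$, we obtain $M\subset\pi_YT'(u')$ and $J'(u')^{-1}M\subset L$.

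These maps are injective, so $\dim L=\dim M$ and $(L,M)$ is a common flat pair. By hypothesis it is zero. Thus $K_j=\{0\}$ for every $j$, and $[j-n,j-1]$ is regular for large $n$.

By stationarity, the probability that an interval of length $n$ is regular tends to one, uniformly in its position. Since regularity passes to larger intervals, $[j,j+n]$ is also almost surely regular for large $n$. ∎

**Proof of Lemma 3.** Flatness gives $\dim(T(u)\cap(L\times M))=\dim L$ for every $u$. So $\Pi\gamma$ has constant rank on each piece of $\Omega$. By the rank theorem, countably many open sets $O_i$ cover $\Omega$, on each of which $\Pi\gamma=\bar\gamma_i\circ\varrho_i$ for a $C^1$ submersion $\varrho_i$ and a $C^1$ immersion $\bar\gamma_i$.

Given $U$, select an index $i$ with $U\in O_i$, with probability proportional to $2^{-i}$. The law of $(i,\varrho_i(U))$ is equivalent to Lebesgue measure on the disjoint union of the open sets $\varrho_i(O_i)$. The corresponding tangent space is $\Pi T(U)$.

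For $(v,w)\in T(u)$, we have $v\in L$ if and only if $w\in M$. Both projections are therefore injective on $\Pi T(u)$, so $\Pi Z$ is a signal. Its bijection is the map induced by $J(u)$ from $\pi_XT(u)/L$ to $\pi_YT(u)/M$. This gives the correspondence between flat pairs. ∎

**Proof of Lemma 4.** Fix a value $c$ of $Z'-Z$. Cover $\Omega'$ by countably many open sets $O'$ such that $\gamma'(O')$ lies in the zero set of a locally defined $C^1$ map $g$ with $\ker Dg(\gamma'(u'))=T'(u')$.

The derivative of a $C^1$ function vanishes almost everywhere on its zero set. Applying this to $u\mapsto g(\gamma(u)+c)$ gives $T(U)\subset T'(U')$ almost surely on the event $\{U'\in O',\ Z'=Z+c\}$. Take the countable union over $O'$ and $c$, and then exchange the two signals. ∎

**Proof of Lemma 9.** Use the chain of Theorem 1 with both signals equal to $Z$. The constant in (6) is zero, because a probability law has no nonzero period. Two conditionally independent copies of $(Z_k)$ given $S$ therefore coincide. Hence

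$$\text{every }Z_k\text{ is almost surely a function of }(S_j)_{j\in\mathbb Z}. \tag{11}$$

For an interval $I$, put

$$\Lambda_I=\sum_{k\in I}(-1)^k\ell(Z_k),\qquad Q_j=(-1)^j\pi_j\{v(Z_j)-v(Z_{j-1})\},$$

and index $Q_I$ in the same way as $S_I$. Assign frequencies $t_j$ to the coordinates of $S_I$, set all other frequencies to zero, and define $r_k$ as in Step 1. The hypothesis gives

$$\sum_{k\in I}(-1)^k\dot\varphi(r_k)\prod_{l\in I\setminus\{k\}}\varphi(r_l)=0,$$

because each $a(t_j)$ or $b(t_j)$ occurs twice, with opposite signs. By continuity this holds for all frequencies. By (7), Fourier inversion and mollification,

$$\mathbb E\big[\Lambda_I\,g(S_I)+Q_I^\top\nabla g(S_I)\big]=0\qquad\text{for all }g\in C_c^1. \tag{12}$$

*The field $v$.* We use a standard cutoff argument from the theory of tangent spaces to measures (see [18]). Let $h$ be $C^1$ on an open set $O$, and let $\chi\in C_c^1(O)$. Take $\eta\in C_c^1(\mathbb R)$ with $\eta'(0)=1$. Insert $g=\varepsilon\chi\,\eta(h/\varepsilon)$ in (12) and let $\varepsilon\to0$. Dominated convergence gives

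$$\mathbb E\big[\chi(S_I)\mathbf 1\{h(S_I)=0\}\nabla h(S_I)^\top Q_I\big]=0.$$

Thus $\mathbb E[Q_I\mid S_I]$ is almost surely orthogonal to $\nabla h(S_I)$ on $\{S_I\in O,\ h(S_I)=0\}$.

Near a point where $DG_I$ is injective, the local image of $G_I$ is cut out by finitely many such functions $h$, whose gradients span its normal space. A countable cover shows that

$$\mathbb E[Q_I\mid S_I]\in\operatorname{range}DG_I(U_I)\quad\text{almost surely on the event that }I\text{ is regular}.$$

Apply this on $[-n,n]$, project onto the coordinates of a fixed interval $I$, and let $n\to\infty$. Lemma 2, (11) and martingale convergence give $Q_I\in\operatorname{range}DG_I(U_I)$ almost surely.

We can therefore write $Q_j=\pi_j(\tau_{j-1}+\tau_j)$ with $\tau_k\in T_k$. The vectors $c_k=v(Z_k)-(-1)^k\tau_k$ then solve

$$c_k\in v(Z_k)+T_k,\qquad\pi_jc_{j-1}=\pi_jc_j \tag{13}$$

on $I$. On a regular interval the solution is unique, since the difference of two solutions, taken with alternating signs, satisfies (9). The solutions on large intervals are therefore compatible and define a sequence $(c_k)_{k\in\mathbb Z}$.

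By Lemma 2 and uniqueness, $c_k$ is a function of $(U_l)_{l\le k}$ and also a function of $(U_l)_{l\ge k}$. The two sides of $\pi_jc_{j-1}=\pi_jc_j$ are thus independent and equal, so they are constant. Taking $j=0,1$ shows that $c_0$ is constant. This proves the first assertion.

*The function $\ell$.* Suppose that $v$ is constant. Then $Q=0$, and (12) gives

$$\mathbb E[\Lambda_I\mid S_I]=0\quad\text{for every }I. \tag{14}$$

We have $\mathbb E\ell(Z)=\dot\varphi(0)=0$. Write $\sigma^2=\mathbb E\ell(Z)^2$ and fix $\varepsilon>0$.

By Step 2, $Z_0$ belongs almost surely to a countable list of functions, each depending on finitely many sums. By (11), its first position in this list is an integer-valued function of $S$. Approximating this integer by a finitely valued function of finitely many sums, we find $m$ such that $Z_0$ equals a function of $S_{-m},\ldots,S_m$ with probability at least $1-\varepsilon$. The shifted statement holds for $Z_n$ when $n$ is even.

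Next, $(Z_0,\ldots,Z_n)$ is almost surely a function of $(Z_0,Z_n,S_1,\ldots,S_n)$. Indeed, this vector and the independent variables $(Z_k)_{k\notin[0,n]}$ together determine $S$. By Fubini's theorem, we may fix a value of the latter variables in (11).

Put $I=[-m-1,n+m]$. We have found a function $\hat\Lambda$ of $S_I$ that equals $\Lambda_{[0,n]}$ with probability at least $1-2\varepsilon$. By (14) and the Cauchy–Schwarz inequality,

$$0=\mathbb E[\Lambda_I\operatorname{sign}\hat\Lambda]\ge\mathbb E|\Lambda_{[0,n]}|-2\sigma\sqrt{2\varepsilon(n+1)}-(2m+1)\sigma.$$

Divide by $\sqrt n$ and let $n\to\infty$ along even integers. The central limit theorem and boundedness in $L^2$ give $\sigma\sqrt{2/\pi}\le2\sigma\sqrt{2\varepsilon}$. Since $\varepsilon$ was arbitrary, $\sigma=0$. ∎

## References

[1] C. Grazian, Q. Jin and P. Lafaye de Micheaux. Generative Flexible Latent Structure Regression (GFLSR) model. arXiv:2508.04393, 2025.

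[2] S. el Bouhaddani, H.-W. Uh, C. Hayward, G. Jongbloed and J. Houwing-Duistermaat. Probabilistic partial least squares model: identifiability, estimation and application. *J. Multivariate Anal.* 167, 2018.

[3] H. Hu and X. Wang. Exact Stiefel optimization for probabilistic PLS: closed-form updates, error bounds, and calibrated uncertainty. arXiv:2605.11607, 2026.

[4] L. Etiévant and V. Viallon. On some limitations of probabilistic models for dimension-reduction: illustration in the case of probabilistic formulations of partial least squares. *Stat. Neerl.* 76, 2022.

[5] O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 1950.

[6] P. A. Bekker. Comment on identification in the linear errors in variables model. *Econometrica* 54, 1986.

[7] D. Ben-Moshe. Identification of linear regressions with errors in all variables. arXiv:1404.1473, version of 2020.

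[8] S. M. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108, 2013.

[9] Y. Hu. Identification of multivariate measurement error models. arXiv:2512.02970, 2025.

[10] É. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 2022.

[11] É. Gassiat and J. Rousseau. Nonparametric finite translation hidden Markov models and extensions. *Bernoulli* 22, 2016.

[12] J. Capitao-Miniconi, É. Gassiat and L. Lehéricy. Support and distribution inference from noisy data. arXiv:2304.09452.

[13] L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. System Sci.* 69, 2004.

[14] F. Ledrappier. Positivity of the exponent for stationary sequences of matrices. In *Lyapunov Exponents*, Lecture Notes in Math. 1186, 1986.

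[15] A. Avila and M. Viana. Extremal Lyapunov exponents: an invariance principle and applications. *Invent. Math.* 181, 2010.

[16] A. M. Kagan, Yu. V. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[17] A. Pakes and D. Pollard. Simulation and the asymptotics of optimization estimators. *Econometrica* 57, 1989.

[18] G. Bouchitté, G. Buttazzo and P. Seppecher. Energies with respect to a measure and applications to low dimensional structures. *Calc. Var. Partial Differential Equations* 5, 1997.
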